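# Secretive interaction: what can be predicted in secret

Claude

*Autonomous unpublished manuscript*

**Keywords:** Inductive inference, interactive learning, secrecy, anomalies, teams

**Abstract.** Case and Kötzing, for two players, and Skapinakis, for $n$ players, constructed a player that learns back everyone whose conjectures about it are eventually correct on all inputs. We determine how far this hypothesis can be weakened. For every monotone criterion of partial correctness with decidable finite error patterns, we give a necessary and sufficient condition for some player to learn back, without errors, everyone who meets the criterion. One correct prediction per stage, made two stages ahead, is enough to give a player away. Predictions made one stage ahead are not. We also find exact thresholds for error rates, teams and modes of convergence.

## 1. Introduction and motivation

In Gold's model of learning [8], the source of the data is indifferent to the scientist's conjectures. In the interactive models of Montagna and Osherson [9] and of Case and Kötzing [4], each player's conjectures are the other player's data. Learning someone may then reveal enough to be learned in return.

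Case and Kötzing showed that some players make this unavoidable. Skapinakis [15, Theorem 3.3] extended the result to any number of players: there is a player $g$ that XBc-learns everyone who XBc-learns $g$. The hypothesis is strong, since almost every conjecture about $g$ must be correct on every input. Identification theory offers many weaker standards, such as learning with anomalies [5], approximate learning [14] and next-value prediction [12]. It is natural to ask whether secrecy can be bought by settling for one of them.

We answer this for a general class of criteria. Our main result, Theorem 3.1, says that one property of the criterion, *splittability*, decides the matter. If it fails, some player learns back, in the full XBc sense, everyone who meets the criterion. If it holds, every player can be learned in secret. The theorem of [15] is the case of the most demanding criterion in the class.

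Sample results:

- Predicting only the output of $g$ two stages ahead already gives a player away. Predicting one stage ahead can always be done in secret.
- Beating an accuracy of one half by any prescribed unbounded recursive margin gives a player away. At one half, a player can hide from all the others at once.
- When predictions are unordered or distributed among several players, as suggested in [15, Section 3.2], the number of players needed to defeat secrecy is a matching number.
- Every player can be XBc-learned by one that it does not XFEx-learn. This was proved for consistent players in [15, Theorem 4.1].

## 2. Background

We use the model of [15] and refer to Rogers [13] for computability. We write $\phi_e$ for the partial recursive function with code $e$, and $f[m]$ for the array $f(0),\dots,f(m-1)$. Tuples are identified with numbers, intervals are intervals of $\mathbb N$, and "almost all" means "all but finitely many".

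A *player* is a total recursive function. In an interaction of $n\ge2$ players, everyone outputs $0$ at stage $0$. At stage $m\ge1$, each player receives the outputs of the other players at the stages below $m$. It returns a tuple of $n-1$ codes, its *conjectures* for those players. The *behaviour* of a player is the sequence of its outputs, and is a recursive function.

A player **XBc**-*learns* another if almost all its conjectures for that player are codes of that player's behaviour. It **XFEx**-*learns* it if, in addition, these conjectures take finitely many values, and **XEx**-*learns* it if they are eventually constant. A player is *consistent* if its conjectures always agree with the outputs it has received.

For a code $e$ and a total function $q$, the sets of correct and wrong predictions are
$$C(e,q)=\{y:\phi_e(y)\!\downarrow=q(y)\},\qquad W(e,q)=\{y:\phi_e(y)\!\downarrow\ne q(y)\}.$$

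**Definition 2.1.** A *criterion* is a sequence $\mathcal A=(\mathcal A_m)_{m\in\mathbb N}$, where each $\mathcal A_m$ is a set of pairs of disjoint subsets of $\mathbb N$, such that:

1. $(\mathbb N,\emptyset)\in\mathcal A_m$;
2. if $(C,W)\in\mathcal A_m$, $C'\supseteq C$, $W'\subseteq W$ and $C'\cap W'=\emptyset$, then $(C',W')\in\mathcal A_m$;
3. given $m$ and a finite set $F$, one can decide whether $(\mathbb N\setminus F,F)\in\mathcal A_m$. If so, $F$ is called *$m$-tolerable*.

A code $e$ is *$m$-acceptable* for $q$ if $(C(e,q),W(e,q))\in\mathcal A_m$. A player $h$ *$\mathcal A$-learns* $g$ if, for almost all $m$, its conjecture for $g$ at stage $m$ is $m$-acceptable for the behaviour of $g$. It does so *secretively* if $g$ does not XBc-learn $h$.

Thus correct codes are accepted, and improving a conjecture never hurts. No effectivity is required for infinite sets of errors. XBc is the criterion $\mathcal A_m=\{(\mathbb N,\emptyset)\}$.

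By condition 2, subsets of $m$-tolerable sets are $m$-tolerable. Moreover, if $e$ is $m$-acceptable for $q$, then every finite subset of $W(e,q)$ is $m$-tolerable, and $(C(e,q),\emptyset)\in\mathcal A_m$.

**Definition 2.2.** A criterion $\mathcal A$ is *splittable* if there are a number $N$ and a uniformly r.e. sequence of sets $(B_m)$ such that:

- (S1) $(B_m,\emptyset)\in\mathcal A_m$ for all $m\ge N$;
- (S2) there are infinitely many $z$ such that, for all $m\in[N,z)$, every finite subset of $B_m\cap(z,\infty)$ is $m$-tolerable.

Informally, it is enough to make predictions on $B_m$, and at infinitely many stages $z$ one can afford to falsify any finite part of them that concerns later stages.

### 2.1. Recursion theorems and identification

We use the one-one form of the s-m-n theorem, and an injective recursive function $\mathrm{pad}$ with $\phi_{\mathrm{pad}(e,\tau)}=\phi_e$ for all codes $e$ and arrays $\tau$. Case's Operator Recursion Theorem (ORT) [3] states that, for every recursive operator $\Theta$, there is an injective recursive $\kappa$ with $\phi_{\kappa(i)}(y)=\Theta(\kappa)(i,y)$. It provides a recursive sequence of distinct programs, each of which may refer to the whole sequence.

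The next lemma is one half of Podnieks's characterization of Bc by next-value prediction.

**Lemma 2.3** ([12]). *For every partial recursive $P$ there is a recursive $P^*$ such that $\phi_{P^*(\tau)}$ extends $\tau$ and the following holds. If $P(f[z])=f(z)$ for almost all $z$, then $P^*(f[m])$ is a code of $f$ for almost all $m$.*

**Proof.** The program $P^*(\tau)$ starts from $\tau$ and repeatedly appends the value of $P$ on the current array. □

A *scientist* is a total recursive function $M$ on arrays. It *Bc-identifies* $f$ if almost all $M(f[m])$ are codes of $f$. It *FEx-identifies* $f$ if these codes also take finitely many values. A class is identifiable if one scientist identifies all its members.

**Theorem 2.4.**

(a) (Smith [16]) *For each $t\ge1$, some class of recursive functions is a union of $t+1$, but not of $t$, Bc-identifiable classes.*

(b) ([1,2,5]) *Some Bc-identifiable class of recursive functions is not FEx-identifiable.*

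## 3. Multi-player interaction

We divide the players into *guards* $g_1,\dots,g_t$, who try to defeat secrecy, and *learners* $h_1,\dots,h_{n-t}$. Their order in the interaction plays no role. Let $q$ be the behaviour of $g_1$, and let $v(m)$ be the tuple of the learners' outputs at stage $m$. We drop the subscript when there is only one guard or one learner.

**Theorem 3.1.** *Let $\mathcal A$ be a criterion and let $n\ge2$.*

(a) *Suppose that $\mathcal A$ is not splittable, and let $d$ be a map from $\{1,\dots,n-1\}$ to itself. There is a consistent player $g$ such that, for all players $h_1,\dots,h_{n-1}$ and all $j$, if $h_{d(j)}$ $\mathcal A$-learns $g$, then $g$ XBc-learns $h_j$.*

(b) *Suppose that $\mathcal A$ is splittable. For all players $g_1,\dots,g_{n-1}$, there is a player $h$ that $\mathcal A$-learns all of them and is not XBc-learned by $g_1$.*

*In particular, there is a player that cannot be secretively $\mathcal A$-learned if and only if $\mathcal A$ is not splittable.*

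XBc is not splittable, since (S1) forces $B_m=\mathbb N$ and only the empty set is tolerable. Taking $d$ to be the identity thus recovers Theorems 3.3 and 4.2 of [15]. Taking $d$ constant, one designated learner gives everybody away.

### 3.1. When secrecy fails

As in [4,15], the guard records in its outputs everything it has heard. A prediction about the guard is then also a prediction about the learners. In our setting, no single conjecture need determine their whole future, and some of its predictions may be false. We therefore extract just the next value of $v$, from a set of agreeing predictions that cannot all be wrong.

Call $g_1$ *open* if the first entry of its output at each stage $y\ge1$ has the form $\mathrm{pad}(e,v[y])$. Let $D(w,z)=\tau(z)$ if the first entry of $w$ has the form $\mathrm{pad}(e,\tau)$ with $|\tau|>z$, and let $D(w,z)$ be undefined otherwise. Then $D$ is partial recursive and, for an open guard,
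$$D(q(y),z)=v(z)\qquad\text{whenever } y>z. \tag{1}$$

Say that a code $c$ *$m$-certifies $a$ at $z$* if there is a finite set $F\subseteq(z,\infty)$ which is not $m$-tolerable and satisfies
$$D(\phi_c(y),z)\!\downarrow=a\qquad\text{for all } y\in F.$$
This relation is r.e., and we fix an enumeration of it. If (1) holds and $a\ne v(z)$, then such an $F$ is contained in $W(c,q)$. Hence
$$\text{a code that is $m$-acceptable for $q$ can $m$-certify only $v(z)$ at $z$.} \tag{2}$$

**Proof of Theorem 3.1(a).** For each learner $h_i$, define a partial recursive function $P_i$ by Algorithm 3.1.

> **Algorithm 3.1: Predicting the learners from the conjectures of $h_i$.**
>
> **Input:** an array $\tau$ of length $z$, read as $v[z]$.
>
> 1. For $m<z$, let $c_m$ be the conjecture of $h_i$ for $g$ contained in $\tau(m)$.
> 2. Run $z$ steps of the fixed enumeration. Mark $m<z$ if $c_m$ is seen to $m$-certify, at some $x<z$, a value other than $\tau(x)$.
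> 3. Let $N_z$ be the least number greater than all marked numbers.
> 4. Search for $m\in[N_z,z)$ and $a$ such that $c_m$ $m$-certifies $a$ at $z$. **Return** the first $a$ found.

At stage $m\ge1$, the conjecture of $g$ for $h_j$ is $\mathrm{pad}(e_j,v[m])$, where $e_j$ is a code for the $j$th coordinate of the function with code $P_{d(j)}^*(v[m])$. This player is total, open and consistent. By Lemma 2.3, it suffices to show that, if $h_i$ $\mathcal A$-learns $g$, then $P_i(v[z])=v(z)$ for almost all $z$.

By (2), there are only finitely many $m$ for which $c_m$ $m$-certifies a false value of $v$. Let $N$ be the least number greater than all of them. Exactly these numbers are eventually marked, so $N_z=N$ for almost all $z$. For such $z$, the value $P_i(v[z])$ equals $v(z)$ whenever it is defined.

Suppose that it is undefined for infinitely many such $z$. Choose $N'\ge N$ so that $c_m$ is $m$-acceptable for all $m\ge N'$, and put $B_m=C(c_m,q)$. These sets are uniformly r.e., because the interaction is recursive. They satisfy (S1) from $N'$ on.

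Take one of these $z$ and any $m\in[N',z)$. If a finite subset of $B_m\cap(z,\infty)$ were not $m$-tolerable, then by (1) $c_m$ would $m$-certify $v(z)$ at $z$, and step 4 would halt. So (S2) holds too, and $\mathcal A$ is splittable, a contradiction. □

The same proof strengthens the protector theorem [15, Theorem 3.4].

**Corollary 3.2.** *If $\mathcal A$ is not splittable, then for every injective player $g_1$ there is a player $g_2$ that XBc-learns every other player that $\mathcal A$-learns $g_1$.*

**Proof.** Let $v$ now record the outputs of all players except $g_1$, and let $D(w,z)$ be the $z$th entry of the history $g_1^{-1}(w)$. Then (1) holds. At stage $m$, the player $g_2$ obtains $v[m]$ by recomputing its own earlier outputs. It conjectures, for each learner $h_i$, the corresponding coordinate of the function with code $P_i^*(v[m])$. The verification above applies unchanged. □

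### 3.2. When secrecy succeeds

Fix guards $g_1,\dots,g_t$, with $t=n-1$. The single learner $h$ will predict their joint behaviour. By s-m-n, there is an injective recursive $\pi$ such that the $j$th entry of $\pi(e)$ is a code for the $j$th coordinate of $\phi_e$. For a recursive function $u$, let $h_u$ be the player that outputs $\pi(u(m))$ at each stage $m\ge1$.

For an array $\sigma$, let $Q(\sigma)$ be the tuple of the guards' outputs at stage $|\sigma|$, when $h$ outputs $\pi(\sigma(m))$ at the stages $1\le m<|\sigma|$. The function $Q$ is recursive. The joint behaviour of the guards against $h_u$ is $Q_u(y)=Q(u[y])$.

Passing to a coordinate can only enlarge the set of correct predictions and shrink the set of wrong ones. So $h_u$ $\mathcal A$-learns all the guards if $u(m)$ is $m$-acceptable for $Q_u$ for almost all $m$.

Finally, let $G_j(\sigma)=\phi_c(|\sigma|)$, where $c$ is the conjecture of $g_j$ for $h$ in $Q(\sigma)$. Then $G_j$ is partial recursive, and
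$$\text{if $g_j$ XBc-learns $h_u$, then } G_j(u[z])\!\downarrow=\pi(u(z))\text{ for almost all } z. \tag{3}$$

We wait for a prediction and then contradict it, in the manner of [1,5]. Splittability ensures that the conjectures issued while waiting remain acceptable whether or not the wait ends.

**Proof of Theorem 3.1(b).** Let $N$ and $(B_m)$ witness splittability, and let $B_{m,T}$ be the finite part of $B_m$ enumerated in $T$ steps. By ORT, we may use distinct codes $e_0$, $e_1$ and $c(s,m)$, for $s,m\in\mathbb N$, in the construction that defines their programs. Let $\sigma_0$ consist of $N+1$ zeros, and perform rounds $s=0,1,\dots$ of Algorithm 3.2.

> **Algorithm 3.2: Round $s$ of the secretive learner.**
>
> 1. Let $u_s$ extend $\sigma_s$ by $u_s(m)=c(s,m)$ for $m\ge|\sigma_s|$.
> 2. For $T=0,1,\dots$, look for $z\in[|\sigma_s|,T]$ such that $G_1(u_s[z])$ halts within $T$ steps and $B_{m,T}\cap(z,\infty)$ is $m$-tolerable for every $m\in[|\sigma_s|,z)$.
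> 3. Let $T_s,z_s$ be the first pair found. Take the least $i\in\{0,1\}$ with $\pi(e_i)\ne G_1(u_s[z_s])$, and let $\sigma_{s+1}$ be $u_s[z_s]$ followed by $e_i$.

On input $y$, both $e_0$ and $e_1$ wait for an $s$ with $|\sigma_s|\ge y$ and return $Q(\sigma_s[y])$.

On input $y$, the program $c(s,m)$ waits for round $s$ to begin and then goes through $T=0,1,\dots$. If $y\in B_{m,T}$, it returns $Q(u_s[y])$. Otherwise, if the search in round $s$ succeeds at $T$, it returns $\phi_{e_0}(y)$. If neither happens, it passes to $T+1$.

*Suppose that some round $s$ never ends.* Put $u=u_s$. For $m\ge|\sigma_s|$, the program $u(m)$ agrees with $Q_u$ on $B_m$ and diverges elsewhere. By (S1), it is $m$-acceptable. Every $z\ge|\sigma_s|$ given by (S2) passes the tolerability test for all $T$, so $G_1(u[z])$ diverges. By (3), $g_1$ does not XBc-learn $h_u$.

*Suppose that all rounds end.* Then $u=\bigcup_s\sigma_s$ is recursive, and $e_0,e_1$ are codes of $Q_u$. For $m>N$, the value $u(m)$ is either one of these codes or some $c(s,m)$ with $|\sigma_s|\le m<z_s$.

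In the latter case, the program is total. Since $u$ and $u_s$ agree below $z_s$, all its errors lie in $B_{m,T_s}\cap(z_s,\infty)$. This set is $m$-tolerable, so $u(m)$ is $m$-acceptable. Finally, $G_1(u[z_s])\ne\pi(u(z_s))$ for every $s$. By (3), $g_1$ does not XBc-learn $h_u$.

In both cases $h_u$ is as required. □

### 3.3. Thresholds

Say that *secrecy fails* for $\mathcal A$ if some player cannot be secretively $\mathcal A$-learned. In each item below, we describe when a pair $(C,W)$ belongs to $\mathcal A_m$.

**Corollary 3.3.**

(a) *Require $\lambda(m)\in C$, where $\lambda$ is recursive. Secrecy fails if and only if almost every $z$ satisfies $m<z<\lambda(m)$ for some $m$.*

(b) *Require that $W=\emptyset$ and that $C$ contain some $y\ge m+2$. Then secrecy fails.*

(c) *Require $|[0,k]\setminus C|\le b(m,k)$ for all $k$, where $b$ is recursive and nondecreasing in $k$. Secrecy fails if and only if, for every $N$, almost every $z$ admits $m,k$ with*
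$$N\le m<z<k\qquad\text{and}\qquad 2b(m,k)<k-z.$$

**Proof.** All three are criteria. In (c), tolerability of a nonempty $F$ need only be checked for $k\le\max F$. We apply Theorem 3.1.

(a) A finite set is $m$-tolerable exactly when it omits $\lambda(m)$, while (S1) says that $\lambda(m)\in B_m$. So the criterion is splittable exactly when, for some $N$, infinitely many $z$ lie in no interval $(m,\lambda(m))$ with $m\ge N$. The intervals with $m<N$ cover only finitely many numbers, so $N$ is irrelevant.

(b) Only the empty set is tolerable. For $z>N$, (S1) gives an element of $B_{z-1}$ above $z$. Hence (S2) fails.

(c) Suppose that $N$ and $(B_m)$ witness splittability. Let $z$ be as in (S2), and let $N\le m<z<k$. Both $(z,k]\setminus B_m$ and $(z,k]\cap B_m$ have at most $b(m,k)$ elements. Thus $2b(m,k)\ge k-z$, and the stated condition fails.

Conversely, suppose that the condition fails for $N$. Then
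$$Z=\{z: 2b(m,k)\ge k-z\text{ whenever }N\le m<z<k\}$$
is infinite and has r.e. complement. Let $z_m$ be its least element above $m$, and let $B_m$ consist of $[0,z_m]$ and the even numbers. These sets are uniformly r.e., because $y\le z_m$ means that $(m,y)\cap Z=\emptyset$.

For $z\in Z$ and $N\le m<z<k$, the interval $(z,k]$ contains at most $\lceil (k-z)/2\rceil\le b(m,k)$ numbers of either parity. Applied to the odd numbers and $z=z_m$, this gives (S1). Applied to the even numbers, it gives (S2) for every $z\in Z$, since $z\ge z_m$ when $z>m$. □

By (a), secrecy fails for $\lambda(m)=m+2$ but not for $\lambda(m)=m+1$. By (c), it fails when $a(m)$ anomalies are allowed at stage $m$, for any recursive $a$. For a bound $b(k)$ independent of the stage, it fails exactly when $k/2-b(k)$ is unbounded above.

Theorem 3.1(b) hides the learner from one chosen guard. At accuracy one half, it can hide from all of them.

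**Theorem 3.4.** *For all players $g_1,\dots,g_t$ and every $K$, there is a player $h$ such that:*

- *no $g_j$ XBc-learns $h$;*
- *for each $j$, almost every conjecture of $h$ for $g_j$ is correct on all $y<K$ and on at least one element of every pair $\{2x,2x+1\}$.*

**Proof.** We may take $K$ even and positive. Assume that there is no such $h$, and use the notation of Section 3.2.

Let $\tau$ have even length at least $K$. A code $c$ *fits* $\tau$ if $\phi_c(y)=Q(\tau[y])$ for all $y<K$ and for at least one $y$ in each pair $\{2x,2x+1\}$ below $|\tau|$. The guard $g_j$ *errs in $\tau$ at* $z<|\tau|$ if $G_j(\tau[z])\!\downarrow\ne\pi(\tau(z))$.

By induction on $k$, we construct total recursive procedures $E_k$. Given an array $\sigma$ of even length at least $K$ and a code $e$, the procedure $E_k$ returns an extension $\tau$ of $\sigma$, of even length, and a $k$-element set $J\subseteq\{1,\dots,t\}$ such that:

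- (i) for each $j\in J$, $g_j$ errs in $\tau$ at some $z\ge|\sigma|$;
- (ii) for $|\sigma|\le m<|\tau|$, the code $\tau(m)$ fits $\tau$, and $\phi_{\tau(m)}$ coincides with $\phi_e$ on $[|\tau|,\infty)$.

For $k=t+1$ this is absurd, so the construction proves the theorem.

Let $E_0(\sigma,e)=(\sigma,\emptyset)$. Given $E_k$, use ORT to obtain, effectively from $(\sigma,e)$, two distinct codes $d,d'$ for the single function specified below. Put
$$\sigma_0=\sigma,\qquad(\tau_i,J_i)=E_k(\sigma_i,d),\qquad\sigma_{i+1}=\tau_i\cdot d\cdot d,$$
where the dot denotes concatenation. Since $E_k$ is total, $u=\bigcup_i\sigma_i$ is recursive.

Let $L$ be the least even number such that $G_j(\tau_i)$ halts within $L$ steps for some $i$ with $|\tau_i|<L$ and some $j\notin J_i$. Let $L=\infty$ if there is none. If $L$ is finite, take the first such pair $(i,j)$. Choose the first of $d,d'$ whose image under $\pi$ differs from $G_j(\tau_i)$, and append copies of it to $\tau_i$ to obtain an array $\tau$ of length $L$. Then $E_{k+1}(\sigma,e)$ returns $(\tau,J_i\cup\{j\})$.

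The relation $y<L$ is decidable, so we may specify
$$\phi_d(y)=\phi_{d'}(y)=\begin{cases}Q(u[y])&\text{if $y<K$, or if $y$ is even and $y<L$;}\\ Q(\tau[y])&\text{if $y$ is odd and $K\le y<L<\infty$;}\\ \phi_e(y)&\text{if $y\ge L$;}\\ \uparrow&\text{otherwise.}\end{cases}$$

Suppose that $L=\infty$. Then $\phi_d$ agrees with $Q_u$ below $K$ and on all even inputs. Each $u(m)$ with $m\ge|\sigma|$ is either $d$, or a code that fits some $\tau_i$ and follows $\phi_d$ from $|\tau_i|$ on. So $h_u$ has the accuracy stated in the theorem.

By our assumption, some $g_j$ XBc-learns $h_u$. By (3) and (i), for all large $i$ we have $j\notin J_i$ and $G_j(\tau_i)\!\downarrow$. This contradicts $L=\infty$. Hence $E_{k+1}$ is total.

Property (i) holds because the guards in $J_i$ already err in $\tau_i$, and $g_j$ errs at $|\tau_i|$. For (ii), the codes $d,d'$ fit $\tau$, since they are correct below $K$ and on the odd inputs below $L$. They follow $\phi_e$ from $L$ on. Every other new entry of $\tau$ fits a prefix $\tau_{i'}$ of $\tau$ and follows $\phi_d$ from the even number $|\tau_{i'}|$ on. It therefore satisfies (ii) as well. □

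If $b(k)\ge k/2-c$ for all $k$, with $c\in\mathbb N$, the conjectures obtained with $K=2c+2$ respect the bound $b$. So, for a bound as in Corollary 3.3(c) that is independent of the stage, either one guard defeats secrecy or no number of guards does.

### 3.4. Unordered and distributed predictions

Skapinakis [15, Section 3.2] suggests that secrecy might be recovered by not fixing the order of the conjectures, or by dividing them among several players. We formalize both ideas as follows.

A *slot* is a position in the output of a learner. Let $\mathcal H$ be a nonempty family of nonempty sets of slots. The learners *$\mathcal H$-learn* $g_1$ if, at almost every stage, all slots in some member of $\mathcal H$ hold codes of $q$. The member may change from stage to stage. The *matching number* $\nu(\mathcal H)$ is the largest number of pairwise disjoint members of $\mathcal H$.

The guards' strategy adapts the method of Pitt [10] and Pitt and Smith [11], in which each member of a team guesses a limiting quantity. A related decomposition of list learners into teams, for languages, appears in [6].

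**Lemma 3.5.** *Let $a$ be recursive. Suppose that an algorithm computes from $v[m+1]$ a finite list of codes and a family $\mathcal H_m$ of nonempty sets of positions in that list, with $\nu(\mathcal H_m)\le t$. Call a position of the $m$th list* good *if its code computes $q$ on all but at most $a(m)$ inputs. Then there are $t$ guards such that, whenever almost every $\mathcal H_m$ has a member consisting of good positions, some guard XBc-learns all the learners.*

**Proof.** Each guard will conjecture a code for $v$ and output codes for its coordinates. We make $g_1$ open by padding.

Use the certificates of Section 3.1 for the criterion that allows $a(m)$ anomalies. By (1) and (2), the code in a good position $m$-certifies $v(z)$, and nothing else, at every $z$. Call a position *refuted* if its code $m$-certifies a false value of $v$. Call a member of $\mathcal H_m$ refuted if all its positions are. Refutations can be enumerated from $v$.

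For $0\le j<t$, the guard $g_{j+1}$ acts at stage $s$ as follows. It runs this enumeration for $s$ steps, using only $v[s]$. It takes the largest $m<s$ for which it has found $j$ pairwise disjoint refuted members of $\mathcal H_m$, and lets $U$ be their union. If there is no such $m$, its conjecture is arbitrary. Otherwise it conjectures this program: on input $z$, search for a member of $\mathcal H_m$ disjoint from $U$ whose codes all $m$-certify a common value at $z$, and return that value.

Let $k_m$ be the largest number of pairwise disjoint refuted members of $\mathcal H_m$. A member consisting of good positions is disjoint from all refuted members. Hence $j=\limsup_m k_m$ is less than $t$.

The number $m$ chosen by $g_{j+1}$ tends to infinity with $s$. So eventually $k_m=j$ and $\mathcal H_m$ has a member consisting of good positions. This member makes the search halt for every $z$. A false answer would give $j+1$ pairwise disjoint refuted members. Thus the conjecture is a code of $v$. □

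For the converse, we reduce to identification, in the spirit of the correspondence theorems of [4].

**Lemma 3.6.** *Fix the guards, finitely many scientists, and a recursive rule that assigns a scientist to each slot at each stage. To every recursive $f$ one can associate learners so that:*

(a) *if one of the scientists Bc-identifies $f$, then at almost every stage the slots assigned to it hold codes of $q$;*

(b) *for each $j$, the class of those $f$ for which $g_j$ XBc-learns $h_1$ is Bc-identifiable. The same holds with XFEx and FEx.*

**Proof.** At stage $m\ge1$, the learners put $\mathrm{pad}(\kappa(M(f[m])),f[m])$ in each slot assigned to $M$. Given $\kappa$, the interaction through stage $y$ is computable from $f[y]$. By ORT, choose a recursive $\kappa$ such that $\phi_{\kappa(e)}(y)$ first computes $\phi_e[y]$ and then returns the output of $g_1$ at stage $y$ in the interaction determined by that array. If $e$ is a code of $f$, then $\kappa(e)$ is a code of $q$. This proves (a).

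For (b), a scientist given $f[m]$ computes the conjecture $c$ of $g_j$ for $h_1$ at stage $m$. It outputs a code, depending only on $c$, for $x\mapsto D(\phi_c(x+1),x)$. If $c$ is correct, this function is $f$. □

**Theorem 3.7.**

(a) *If $t\ge\nu(\mathcal H)$, there are $t$ guards such that, whenever the learners $\mathcal H$-learn $g_1$, some guard XBc-learns all the learners.*

(b) *If $t<\nu(\mathcal H)$, then for any $t$ guards there are learners that $\mathcal H$-learn $g_1$ while no guard XBc-learns $h_1$.*

(c) *There are $n-1$ guards such that every player whose conjectures for $g_1$ are correct on a set of stages of lower density greater than $1/n$ is XBc-learned by one of them. This is false with "at least" in place of "greater than".*

**Proof.** Part (a) is a case of Lemma 3.5.

For (b), take the class $S$ of Theorem 2.4(a), and scientists $M_0,\dots,M_t$ that together Bc-identify its members. Take pairwise disjoint $H_0,\dots,H_t\in\mathcal H$. Assign $M_i$ to the slots in $H_i$, and $M_0$ to any remaining slots. By Lemma 3.6(a), the learners associated with any $f\in S$ $\mathcal H$-learn $g_1$. If some guard learned $h_1$ for each such $f$, Lemma 3.6(b) would cover $S$ by $t$ Bc-identifiable classes.

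For (c), let $t=n-1$. Apply Lemma 3.5 to the list of conjectures for $g_1$ at stages $0,\dots,m$, with $\mathcal H_m$ consisting of the sets of more than $(m+1)/n$ positions. For sharpness, repeat the proof of (b), assigning $M_{m\bmod n}$ to every slot at stage $m$. □

Thus a learner that may choose between two slots can already escape any single guard. On the other hand, one guard can learn everybody as soon as any strict majority of the learners learns it. The threshold in (c) parallels the classical one for frequency identification [10,12].

**Remark 3.8.** Condition 3 of Definition 2.1 cannot be dropped from Theorem 3.1. Let $n=2$, list all players as $g^0,g^1,\dots$, and put $R_0=\mathbb N$. Given an infinite recursive $R_i$, apply the proof of Theorem 3.7(b) to $g^i$, with two scientists that alternate along the stages in $R_i$. This gives a player that $g^i$ does not XBc-learn and whose conjectures are correct at almost all stages of an infinite recursive $R_{i+1}\subseteq R_i$.

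Choose an infinite set $X$ with $X\setminus R_i$ finite for all $i$. Require correct conjectures at the stages in $X$, and nothing at the other stages. This requirement satisfies conditions 1 and 2 and is not splittable. Yet every player can be secretively learned under it.

## 4. Special players

We now take two players $h$ and $g$, with behaviours $p$ and $q$, and ask how well $g$ can converge when it learns $h$ back. One guard turns out to be optimal for all three modes of convergence.

### 4.1. Vacillating learners

An open guard never repeats an output. To make it converge, we transmit the history one bit at a time, and merge the learner's conjectures by the amalgamation technique of [2,5].

**Theorem 4.1.** *There is a player $g$ such that, for every $h$:*

(a) *if $h$ XBc-learns $g$, then $g$ XBc-learns $h$;*

(b) *if $h$ XFEx-learns $g$, then $g$ XFEx-learns $h$ and eventually uses at most two codes;*

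(c) *if $h$ XEx-learns $g$, then $g$ XEx-learns $h$.*

**Proof.** The player $g$ keeps a queue of bits, initially empty. At stage $m\ge2$, if $p(m-1)\ne p(m-2)$, it appends the word $1^{k+1}0$, where $k=\langle m-1,p(m-1)\rangle$. At every stage $m\ge1$, it then removes the first bit $\beta_m$ of the queue. If the queue is empty, it takes $\beta_m=0$, which we call an *idle* zero.

The sequence $(\beta_m)$ can be parsed effectively into words and idle zeros. To compute $p(x)$, read it until there is an idle zero at a stage above $x$, or a complete word reporting a change at a stage above $x$. One of these events occurs, and by then all changes up to $x$ have been reported. Since $p(0)=0$, this determines $p(x)$.

For a finite set $I$ of codes, let $E(I)$ be a code, depending only on $I$, for this decoding procedure with the following source of bits. To obtain $\beta_y$, it runs all $\phi_e(y)$ with $e\in I$ in parallel and reads the padding of the first value returned.

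At stage $m\ge1$, let $s_m$ be the largest $k<m$ such that $p(k)$ does not occur in $p[k]$. Form $I_m$ from $\{p(k):s_m\le k<m\}$ by deleting each code that, within $m$ steps on some $y<m$, returns a value other than $q(y)$. Here $g$ recomputes its own earlier outputs. Its output is $\mathrm{pad}(E(I_m),\beta_m)$.

Observe that $E(I)$ is a code of $p$ whenever $I$ contains a code of $q$ and $W(e,q)=\emptyset$ for all $e\in I$.

Suppose that $h$ XBc-learns $g$. If $p$ has infinite range, then $s_m\to\infty$, so $I_m$ is eventually a nonempty set of codes of $q$. Hence $g$ XBc-learns $h$.

If $p$ has finite range, then $I_m$ stabilizes to a set $I$ as in the observation. From then on, $g$ uses only the correct codes $\mathrm{pad}(E(I),0)$ and $\mathrm{pad}(E(I),1)$. If $p$ is eventually constant, the queue eventually stays empty and only the first code is used. □

### 4.2. Secretive learning

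None of the conclusions above can be strengthened to a stricter mode of convergence. In particular, XBc cannot be replaced by XFEx in the conclusion of Theorem 3.1(a), for any criterion.

**Theorem 4.2.** *Let $g$ be any player.*

(a) *Some player XBc-learns $g$ and is not XFEx-learned by $g$.*

(b) *Some player XFEx-learns $g$, using at most two codes after stage $0$, and is not XEx-learned by $g$.*

**Proof.** For (a), apply Lemma 3.6 with one scientist that Bc-identifies the class of Theorem 2.4(b). For each $f$ in this class, the associated learner XBc-learns $g$. If $g$ XFEx-learned all these learners, the class would be FEx-identifiable.

For (b), use ORT to obtain distinct codes $e_0,e_1$ for the function $r$ defined next. Call a nonempty array *allowed* if it begins with $0$ and its other entries lie in $\{e_0,e_1\}$. Start with $\sigma=(0)$, $r(0)=0$ and $r(1)=g(\sigma)$.

At step $y\ge2$, check whether some allowed extension $\tau$ of $\sigma$, of length $y$, has $g(\tau)\ne g(\sigma)$. If so, replace $\sigma$ by the first such $\tau$. In either case, set $r(y)=g(\sigma)$. Each check is finite, so $r$ is total.

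By induction, after step $y$ every allowed extension $\rho$ of $\sigma$ of length $y$ satisfies $g(\rho[k])=r(k)$ for $1\le k\le y$. Indeed, $\rho[y-1]$ extends the previous value of $\sigma$, and $g(\rho)=r(y)$ whether or not a replacement was made.

If $\sigma$ is replaced infinitely often, let $h$ play the union of its values, which is recursive. The behaviour of $g$ is then $r$, which changes at each replacement. So $g$ does not XEx-learn $h$.

Otherwise, let $\sigma$ be its final value. The distinct behaviours $\sigma e_0e_0\cdots$ and $\sigma e_1e_1\cdots$ both make $g$ behave as $r$. The function $r$ is eventually constant, and its final value is a code for at most one of them. Let $h$ play one for which it is not.

In both cases, every conjecture of $h$ after stage $0$ is $e_0$ or $e_1$, and both are correct. □

Part (a) removes the consistency hypothesis from [15, Theorem 4.1]. In contrast, Theorem 4.1(b) shows that the results of [15] on secretive XFEx-learning of accountable and simpleminded players do not extend to all players.

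## 5. Conclusion

The failure of secrecy does not depend on the learner being fully correct. For the criteria of Definition 2.1, it occurs exactly when the criterion is not splittable, whatever the number of players.

Additional guards help against some kinds of imprecision and not against others. With $n-1$ guards, the critical proportion of correct *stages* falls to $1/n$, while the critical proportion of correct *inputs* stays at one half. We have determined the number of guards needed for stage-independent error bounds and for families of slots, but not for an arbitrary splittable criterion. In identification, team size can be traded against anomalies [7]. Is there a rank on criteria, refining splittability, that gives the exact number of guards?
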